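# How many neurons a symmetric Hopfield network can serve near load two

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $m=2n-D$ independent unbiased binary memories on $n$ neurons. Call a set of neurons *served* if one symmetric zero-diagonal interaction matrix, with free biases, makes every memory strictly stable at each neuron of the set. Suppose that $\sqrt n(\log n)^{C_0}\le D=o(n)$, where $C_0$ is an absolute constant. We prove that, with probability tending to one,

$$\boxed{\ \text{smallest size of an unserved set}\ \sim\ \text{largest size of a served set}\ \sim\ \frac{\pi}{\pi-2}\,D\ }$$

In this range, size decides to first order whether a set is served, even if the set is chosen after the memories are seen. We also show that serving a fraction $\rho$ of the neurons lowers the critical load from $2$ to $2-(1-2/\pi)\rho+o(\rho)$ as $\rho\to0$. The proof rests on two estimates: an exact reciprocity constant $2/\pi$, and a description of the choices open to one neuron as an almost Euclidean ball. The result is first order at load two and does not locate the capacity of the whole network.

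## Contents

1. The question and the result
2. Assessment of earlier work
3. Probability inputs and the exterior cones
4. New estimate I: the reciprocity of the centers
5. New estimate II: each row fills a ball
6. Closing the argument for all sets at once
7. The next steps
8. Dependencies and limits

## 1 The question and the result

Let $S=(s_i^\mu)$ be an $n\times m$ array of independent uniform signs, with one memory in each column. A set $K\subseteq[n]$ is *served* if there are $J\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$ with

$$J=J^\top,\quad J_{ii}=0,\qquad s_i^\mu\Big(\sum_{j\ne i}J_{ij}s_j^\mu+h_i\Big)>0\quad\text{for all } i\in K,\ \mu\in[m]. \tag{1}$$

Neurons outside $K$ still supply input, but they need not be stable. The usual storage problem asks whether $[n]$ is served.

At a fixed load $m/n<2$, each single neuron is served with high probability. Without symmetry, the rows of $J$ could be chosen separately. With symmetry, the note [S] argues that storage already fails at load $1.999999$. Some group of neurons must then be in conflict. We ask how large such a group has to be, and whether it matters which neurons it contains. Put

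$$D=2n-m,\qquad k_*=\frac{D}{1-2/\pi}=2.7519\ldots\times D .$$

**Theorem 1.1.** *There are absolute constants $C_0,c_0>0$ with the following property. For every $\delta\in(0,1/4)$ there are $\rho_0>0$ and $n_0$ such that, if*

$$n\ge n_0,\qquad \sqrt n(\log n)^{C_0}\le D\le\rho_0n,$$

*then with probability at least $1-e^{-c_0D^2/n}$:*

*(a) every set of at most $(1-\delta)k_*$ neurons is served;*

*(b) no set of at least $(1+\delta)k_*$ neurons is served.*

The lower restriction on $D$ is necessary up to the logarithmic factor. If $D=O(\sqrt n)$, Cover's bound [C] shows that a prescribed single neuron is unserved with probability bounded away from zero.

For $m=\lfloor un\rfloor$, let $\alpha_-(\rho)$ be the supremum of the $u$ for which every set of $\lfloor\rho n\rfloor$ neurons is served with probability tending to one. Let $\alpha_+(\rho)$ be the infimum of the $u$ for which no such set is served with probability tending to one.

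**Corollary 1.2.** *As $\rho\to0$, both $\alpha_-(\rho)$ and $\alpha_+(\rho)$ equal $2-(1-2/\pi)\rho+o(\rho)$. In particular, storage on all $n$ neurons fails with high probability at some fixed load below two.*

*Proof.* Monotonicity in $m$ gives $\alpha_-(\rho)\le\alpha_+(\rho)$. Apply Theorem 1.1 at the two loads $2-(1\pm2\delta)(1-2/\pi)\rho$. ∎

Informally, the constant comes from comparing two angles. For a typical neuron in a set of size $k$, the admissible couplings to the other members form almost a circular cone. Its half-angle has squared sine $D/(2k)$. The axes of these cones have reciprocal entries with correlation $2/\pi$. Symmetrizing the axes therefore turns each through an angle with squared sine $(1-2/\pi)/2$. The two angles agree at $k=k_*$.

Section 3 lists the cited inputs and constructs the axes. Section 4 computes their correlation, and Section 5 proves roundness. Theorem 1.1 follows in Section 6.

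## 2 Assessment of earlier work

### 2.1 What is taken from the closest note

The question arises from [S]. The table records the ideas borrowed from it.

| Item in [S] | Use made of it here | What it leaves open |
|---|---|---|
| Gordan certificates, and service of a restricted set | The formulation of the problem | The size of a smallest certificate |
| Report that small supports disappear at each fixed load below two | The analogue of Section 6.1 | The constant, and loads tending to two |
| Diameter bound from pinning a linear statistic | Applied to a dual cone in Lemma 3.2 | The shape of the cone's projections |
| Common exterior, and the kernel $(u(x)^\top y)(u(y)^\top x)$ | The starting point of Section 4 | Only a reciprocity gap of at least $.0374$ is obtained |

The note also warns that failure of a prescribed set and failure of some set are different events. Theorem 1.1 shows that their thresholds agree to first order near load two. For the centers used below, the reciprocity gap tends to $1-2/\pi=.3633\ldots$. No theorem of [S], or of the unpublished manuscript behind it, is assumed here.

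### 2.2 What the literature supplies

Replica calculations with prescribed symmetry concern strongly diluted networks [G, A]. There the reciprocity at load two is predicted to be $1/\pi$. The symmetry of trained fully connected networks has been measured numerically, for instance in [AB]. We know of no earlier determination of the size of a smallest unserved set.

Lemma 3.1 is a form of the sign-flipping count of Cover and Efron [CE]; see also [KS]. Section 5 follows Milman's proof of Dvoretzky's theorem, as presented in [V]. The bracketing of a derivative by difference quotients in Section 4.4 is a standard device of statistical mechanics.

## 3 Probability inputs and the exterior cones

### 3.1 Conventions

It suffices to prove the probability bound for large $n$ along every sequence with $D/n\to0$ and $D\ge\sqrt n(\log n)^{C_0}$. Indeed, if no $\rho_0,n_0$ worked, some such sequence would violate it.

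Fix a small $\eta>0$, to be chosen in terms of $\delta$ in Section 6. Let $k\in[D,4D]$ be an integer, and put

$$\ell=\log(n/D)\to\infty,\qquad \varepsilon=\ell^{-4},\qquad\theta=\varepsilon^3,\qquad p_*=\exp(-(\log n)^{14}).$$

Constants $C$ and implied constants are absolute, while $c>0$ may depend on $\eta$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\odot$ for the entrywise product.

Two sizes of error will occur.

- An event is *negligible* if its probability is at most $e^{-k\ell\omega_n}$ with $\omega_n\to\infty$. Since $\binom nk\le e^{k(\ell+1)}$, such bounds survive a union over all sets of size $k$. Since $k\ell=O(n\ell e^{-\ell})$, every bound $\exp(-n\ell^{-C})$ is negligible.
- An event is *rare* if its probability is at most $\exp(-\ell^{-C}k^2/m)$. Only finitely many exponents $C$ will occur. We choose $C_0$ so large that a union of $\exp((\log n)^3)$ rare events has probability at most $p_*$.

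Suppose that each of $k$ events has conditional probability at most $p_*$, given the preceding ones. Then

$$\mathbb P\{\text{more than }\theta k/4\text{ of them occur}\}\le(kp_*)^{\theta k/4}, \tag{2}$$

which is negligible.

### 3.2 Cited inequalities

We use Hoeffding's inequality, bounded differences, Gaussian concentration, and the following results. A sign matrix has independent uniform entries $\pm1$. The constants in this subsection are absolute.

**(P1)** [RV2] If $\zeta$ has independent centered coordinates with variance one and subgaussian constant $O(1)$, then
$$\mathbb P\{|\zeta^\top B\zeta-\operatorname{tr}B|>t\}\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\big).$$

**(P2)** [T] A convex $L$-Lipschitz function of independent uniform signs differs from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$.

**(P3)** [RV1] For a $d\times t$ sign matrix with $t\ge d$, and for $s\ge0$,
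$$\mathbb P\{s_{\min}\le s(\sqrt t-\sqrt{d-1})\}\le(Cs)^{t-d+1}+e^{-ct}.$$
In particular, its rank is less than $d$ with probability at most $e^{-ct}$.

**(P4)** [OT, Theorem 9.1] Let $X$ be a $d\times m$ sign matrix with $d\le m$. Let $\Omega$ be a nonempty closed set of unit vectors, with Gaussian width $w(\Omega)=\mathbb E\max_{z\in\Omega}\xi\cdot z$. Then $\Sigma=\min_{z\in\Omega}\|Xz\|^2$ satisfies
$$\mathbb E\Sigma\ge(\sqrt d-w(\Omega))_+^2-Cm^{1-c},\qquad\mathbb P\{\Sigma\le\mathbb E\Sigma-t\}\le e^{-ct^2/m}.$$

### 3.3 Certificates and exteriors

Append a constant row to $S$, and multiply each column by an independent uniform sign. This does not affect (1). We obtain independent uniform rows $s_1,\dots,s_{n+1}\in\{-1,1\}^m$. The biases are now couplings to neuron $n+1$, which is never required to be stable.

By Gordan's alternative, $K$ is unserved exactly when there are $z_1,\dots,z_{n+1}\in\mathbb R^m$, not all zero and vanishing for $j\notin K$, such that

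$$s_j\odot z_j\ge0,\qquad z_j\cdot s_i+z_i\cdot s_j=0\quad(i\ne j). \tag{3}$$

We call this a *certificate*. Its *support* is $\{j:z_j\neq0\}$.

The *exterior* of $K$ is the matrix $X$ with rows $s_i$, $i\notin K$. Define

$$\mathcal C(X,y)=\{z\in\mathbb R^m: Xz=0,\ y\odot z\ge0\}.$$

A certificate supported in $K$ has $z_j\in\mathcal C(X,s_j)$ for every $j\in K$. Given $X$, the labels $s_j$, $j\in K$, are independent and uniform.

Until Section 6 we fix a set $K$ of size $k$. Its exterior has $d=n+1-k$ rows, and

$$\Delta:=m/2-d=k-D/2-1\asymp k. \tag{4}$$

### 3.4 Trading the labels for a random subset

For the moment, let $X$ be any $d\times m$ matrix. For $T\subseteq[m]$, let $X_T$ consist of the columns in $T$. Let $P_T$ be the orthogonal projection onto the vectors in $\ker X$ that vanish outside $T$.

Call a nonempty $T$ *regular* if $X_{T\setminus\mu}$ has rank $d$ for every $\mu\in T$. Equivalently, $X_T$ has rank $d$ and $P_T$ has positive diagonal on $T$. In this case $P_T$ has rank $|T|-d$.

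**Lemma 3.1.** *Let $\zeta\in\mathbb R^m$ have a density, and let $T$ be an independent uniform subset of $[m]$. There is a function $y$ of $(T,\zeta)$ that is uniform on $\{-1,1\}^m$ and independent of $\zeta$. Almost surely, when $T$ is regular, it has these properties:*

*(i) $P_T\zeta$ is the Euclidean projection of $\zeta$ onto $\mathcal C(X,y)$, and its support is $T$;*

*(ii) the entries of $y$ outside $T$ are determined by $T$ and $\zeta-P_T\zeta$.*

*Proof.* For regular $T$, let $w$ minimize $\|(\zeta-X^\top w)_T\|$. Put $v=\zeta-X^\top w$ and $z=P_T\zeta$. Then $z$ equals $v$ on $T$, and $w$ is determined by $\zeta-z$. Each $v_\mu$ is a nonzero linear function of $\zeta$, so it is almost surely nonzero.

Set $y_\mu=\operatorname{sign}v_\mu$ on $T$ and $y_\mu=-\operatorname{sign}v_\mu$ elsewhere. This gives (ii), and $z\in\mathcal C(X,y)$. For $z'\in\mathcal C(X,y)$,

$$(\zeta-z)\cdot z'=\sum_{\mu\notin T}v_\mu z'_\mu\le0,$$

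with equality at $z'=z$. This proves (i).

By (i), the pair $(y,\zeta)$ determines $T$. Thus, for almost every $\zeta$, the map $T\mapsto y$ is injective on regular sets. Extend it lexicographically to a bijection from all subsets to all sign vectors. Then $y$ is uniform given $\zeta$. ∎

### 3.5 Centers and aperture

Return to the exterior $X$ of $K$. Let $X_0$ consist of its first $d_0=\lfloor m/2-\varepsilon m\rfloor$ rows, and put $\Delta_0=m/2-d_0$. These rows exist because $k=o(\varepsilon m)$. Note that $\mathcal C(X,y)\subseteq\mathcal C(X_0,y)$. Through Section 4, $P_T$ refers to $X_0$, and $P=P_{[m]}$.

Generate the labels $s_j$, $j\in K$, by applying Lemma 3.1 to $X_0$. Use independent pairs $(T_j,g_j)$, with $g_j$ standard Gaussian. This auxiliary randomness is introduced separately for each $K$. Define the *centers*

$$f_j=P_{T_j}g_j/\sqrt{\Delta_0}.$$

Let $F$ and $Y$ be the matrices with rows $f_j$ and $s_j$, $j\in K$.

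**Lemma 3.2.** *Outside a negligible event, the following hold for all $j\in K$:*

$$f_j\in\mathcal C(X_0,s_j),\quad\|f_j\|=1+O(\varepsilon),\quad f_j\cdot s_j=(1+O(\sqrt\varepsilon))\sqrt{\tfrac m\pi},\quad\|Ps_j\|^2=(1+O(\varepsilon))\tfrac m2, \tag{5}$$

$$\|Y\|\le C\sqrt m,\qquad\|F\|\le C/\sqrt\varepsilon, \tag{6}$$

$$\|z-f_j\|\le C/\ell\quad\text{for every unit }z\in\mathcal C(X,s_j). \tag{7}$$

*Proof.* Every exception below has probability at most $\exp(-n\ell^{-C})$.

Hoeffding's inequality gives $\big||T_j|-m/2\big|\le\varepsilon^3m$. By (P3), $X_0$ has full rank and $T_j$ is regular. Lemma 3.1 and (P1) give the first, second and fourth assertions of (5). Given $X_0$ and the $T_j$, the $f_j$ are independent Gaussian vectors with covariance at most $I/\Delta_0$. The usual net bound for matrices with independent subgaussian rows now gives (6).

Put $L(z)=\|z\|_1/\sqrt m$. Let $\Omega$ be the set of nonnegative unit vectors with $|L(z)-\pi^{-1/2}|\ge4\sqrt\varepsilon$. For standard Gaussian $\xi$, the vector $u=\xi_+/\|\xi_+\|$ has $L(u)=\pi^{-1/2}+O(m^{-1/2})$ in mean square. For $z\in\Omega$,

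$$\xi\cdot z\le\|\xi_+\|\big(1-\tfrac12\|z-u\|^2\big),\qquad\|z-u\|\ge|L(z)-L(u)|.$$

Hence $w(\Omega)\le(1-8\varepsilon)\sqrt{m/2}+O(1)$. On the other hand, $\sqrt{d_0}\ge(1-2\varepsilon)\sqrt{m/2}-O(1)$. By (P4), the kernel of the sign matrix $X_0\operatorname{diag}(s_j)$ meets $\Omega$ with probability at most $e^{-c\varepsilon^4m}$.

Consequently every unit $z\in\mathcal C(X_0,s_j)$ has $L(z)=\pi^{-1/2}+O(\sqrt\varepsilon)$. Since $f_j\cdot s_j=\|f_j\|_1$, this completes (5). The function $L$ is additive on the cone, so two unit vectors in it satisfy $\|z+z'\|\ge2-O(\sqrt\varepsilon)$. The parallelogram identity gives $\|z-z'\|=O(\varepsilon^{1/4})=O(1/\ell)$, and (7) follows. ∎

## 4 New estimate I: the reciprocity of the centers

For $j\in K$, define two vectors indexed by $i\in K\setminus j$:

$$a_j=(f_j\cdot s_i)_i,\qquad b_j=(f_i\cdot s_j)_i.$$

They are row $j$ and column $j$ of $FY^\top$, with the diagonal entry omitted.

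**Theorem 4.1.** *Outside a negligible event, all but at most $\theta k/2$ indices $j\in K$ satisfy*

$$\|a_j\|^2=k+O(\eta k),\qquad\|b_j\|^2=k+O(\eta k),\qquad a_j\cdot b_j=\frac2\pi k+O(\eta k).$$

*For the same indices, any set of at most $\theta k$ coordinates carries squared mass $O(\eta k)$ in $a_j$ and in $b_j$.*

### 4.1 The diagonal of $P_T$ is nearly constant

Let $|T|=t\ge d_0+\varepsilon m/2$. Call $T$ *balanced* if $(X_0)_T$ has rank $d_0$ and

$$\Big|(P_T)_{\mu\mu}\,\frac t{t-d_0}-1\Big|\le\varepsilon^2\qquad(\mu\in T).$$

A balanced set is regular.

Fix $T$, and write $x_\mu$ for the columns of $X_0$. Let $R$ be the inverse of $\sum_{\nu\in T}x_\nu x_\nu^\top$. Let $R_\mu$ be the inverse of the same sum without $\nu=\mu$. By (P3), these inverses exist and $\|R_\mu\|\le C/(\varepsilon^2m)$ for all $\mu$, except with probability $e^{-c\varepsilon m}$. The Sherman–Morrison formula gives

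$$1/(P_T)_{\mu\mu}=1+x_\mu^\top R_\mu x_\mu,\qquad0\le\operatorname{tr}R_\mu-\operatorname{tr}R\le\|R_\mu\|.$$

Since $x_\mu$ is independent of $R_\mu$, (P1) puts every $1/(P_T)_{\mu\mu}$ within $\varepsilon^2/5$ of $1+\operatorname{tr}R$, except with probability $e^{-c\varepsilon^8m}$. The diagonal entries sum to $t-d_0$, so $T$ is then balanced.

By Markov's inequality, outside a negligible event, the proportion of unbalanced $t$-sets is at most $\exp(-n\ell^{-C})$ for every $t\ge d_0+\varepsilon m/2$. For the rest of the section, fix $X$ with this property.

### 4.2 The mean projection is isotropic

If $T$ is balanced and $\mu\in T$, then

$$P_{T\setminus\mu}=P_T-\frac{P_Te_\mu e_\mu^\top P_T}{(P_T)_{\mu\mu}}.$$

Also $\sum_{\mu\in T}P_Te_\mu e_\mu^\top P_T=P_T$. In the positive semidefinite order, the average of $P_{T\setminus\mu}$ over $\mu\in T$ therefore lies between

$$\Big(1-\frac{1+2\varepsilon^2}{t-d_0}\Big)P_T\quad\text{and}\quad\Big(1-\frac{1-2\varepsilon^2}{t-d_0}\Big)P_T.$$

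Start from $[m]$ and delete uniformly chosen indices one at a time. Unbalanced sets contribute a total error of at most $Cm\exp(-n\ell^{-C})$ in operator norm. The product of the factors down to size $t$ is

$$\frac{t-d_0}{m-d_0}\big(1+O(\varepsilon^2\log(1/\varepsilon))\big).$$

Now average over the binomial size of a uniform subset $T$. Sizes with $|t-m/2|>\varepsilon m/2$ have exponentially small weight, and we obtain

$$\Big\|\mathbb EP_T-\frac{\Delta_0}{m-d_0}P\Big\|\le\varepsilon^2.$$

Adding one index to any $T$ changes $P_T$ by a projection of rank at most one. Thus, for a fixed matrix $B$ with $\|B\|\le C/\varepsilon$, bounded differences give

$$\operatorname{tr}(BP_T)=\frac{\Delta_0}{m-d_0}\operatorname{tr}(BP)+O(\varepsilon^2\|B\|_*+\varepsilon k), \tag{8}$$

except with probability $2\exp(-c\varepsilon^4k^2/m)$. This exception is rare.

### 4.3 One new row against a fixed block

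Fix $q\le k$ pairs $(f_i,s_i)$ satisfying (5) and (6). In this subsection and the next, $F$ and $Y$ denote their $q\times m$ matrices. Generate a new label $y$ and center $f$ from an independent pair $(T,g)$, and put $a=Yf$ and $b=Fy$. We claim that, with probability at least $1-p_*$,

$$\|a\|^2=q+O(\eta k),\qquad\|b\|^2=q+O(\eta k),\qquad a\cdot b=\frac2\pi q+O(\eta k), \tag{9}$$

and any set of at most $\theta k$ coordinates of $a$ or $b$ carries squared mass $O(\eta k)$.

The quantity $\|b\|^2$ is a quadratic form in the uniform signs $y$. Its trace is $q(1+O(\varepsilon))$.

Given $T$, the quantity $\|a\|^2$ is a quadratic form in $g$, with trace $\operatorname{tr}(Y^\top YP_T)/\Delta_0$. Apply (8) to $Y^\top Y/\Delta_0$, whose nuclear norm is at most $k/\varepsilon$. Outside a rare event, this trace equals

$$\frac1{m-d_0}\sum_i\|Ps_i\|^2+O(\varepsilon k)=q+O(\varepsilon k).$$

Both forms have rank at most $k$ and norm at most $C/\varepsilon$. By (P1), each is within $\eta k$ of its trace, except with probability $2e^{-c\varepsilon^2k}$.

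The same deviation bound holds for a prescribed set of at most $\theta k$ coordinates, where the traces are at most $\theta k/\varepsilon$. There are $\exp(O(\theta k\log(1/\theta)))=\exp(o(\varepsilon^2k))$ such sets, so a union bound covers all of them. Only $a\cdot b$ remains.

### 4.4 The mixed term

Put $z=P_Tg$ and $B=F^\top Y/\sqrt{\Delta_0}$, so that $a\cdot b=y^\top Bz$. By (5) and (6),

$$\|B\|\le C/\varepsilon,\qquad\|B\|_F^2\le Ck/\varepsilon^2,\qquad\|B\|_*\le2k/\sqrt\varepsilon.$$

Outside a rare event, $T$ is balanced, $\big||T|-m/2\big|\le\varepsilon^3m$, and (8) holds for $B$. Condition on such a $T$. Then

$$p_\mu:=(P_T)_{\mu\mu}=(1+O(\varepsilon^2))\,2\Delta_0/m\qquad(\mu\in T).$$

By Lemma 3.1(ii), the labels outside $T$ are independent of $z$. Given these labels, their contribution to $y^\top Bz$ is a centered Gaussian with variance at most $m\|B\|^2$. It is at most $\eta k$ in absolute value outside a rare event.

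The contribution from $T$ is $\Psi=\sum_{\mu\in T}\operatorname{sign}(z_\mu)(Bz)_\mu$. This is not Lipschitz in $g$, so we bracket it by

$$\Psi_t=\frac1t\sum_{\mu\in T}\big(|z_\mu+t(Bz)_\mu|-|z_\mu|\big).$$

Convexity gives $\Psi_{-t}\le\Psi\le\Psi_t$ for $t>0$. Take $t=\varepsilon^3$. Both bounds are $(3\sqrt m/t)$-Lipschitz in $g$. Outside a rare event, they are therefore within $\eta k$ of their means.

To compute these means, use the Gaussian identity

$$\mathbb E|z_\mu\pm t(Bz)_\mu|=\sqrt{\frac2\pi}\,\Big(p_\mu\pm2t(BP_T)_{\mu\mu}+t^2(BP_TB^\top)_{\mu\mu}\Big)^{1/2}.$$

Define

$$\Xi=\sqrt{\frac2\pi}\sum_{\mu\in T}\frac{(BP_T)_{\mu\mu}}{\sqrt{p_\mu}}.$$

The inequality $\sqrt{p+x}\le\sqrt p+x/(2\sqrt p)$ gives

$$\mathbb E\Psi_t\le\Xi+Ct\|B\|_F^2/\sqrt\varepsilon,\qquad\mathbb E\Psi_{-t}\ge\Xi-Ct\|B\|_F^2/\sqrt\varepsilon.$$

The error terms are $O(\sqrt\varepsilon\,k)$.

It remains to evaluate $\Xi$. We have $(BP_T)_{\mu\mu}=0$ outside $T$, and $\sum_\mu|(BP_T)_{\mu\mu}|\le\|B\|_*$. Hence

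$$\Xi=\sqrt{\frac m{\pi\Delta_0}}\operatorname{tr}(BP_T)+O(\varepsilon k).$$

Since $Pf_i=f_i$, we also have $\operatorname{tr}(BP)=\sum_if_i\cdot s_i/\sqrt{\Delta_0}$. Now (8) and (5) yield

$$\Xi=\frac{\sqrt{m/\pi}}{m-d_0}\sum_if_i\cdot s_i+O(\sqrt\varepsilon\,k)=\frac2\pi q+O(\sqrt\varepsilon\,k).$$

This proves (9).

### 4.5 Two passes through the set

Reveal the pairs $(T_j,g_j)$ in increasing order of $j$. Mark $j$ if the block of earlier rows satisfies (5) and (6), but the claim of Section 4.3 fails for row $j$ against that block. Given the past, this has probability at most $p_*$. By (2), at most $\theta k/4$ indices are marked, outside a negligible event.

Repeat the argument in decreasing order. On the event of Lemma 3.2, every block satisfies (5) and (6). For an index marked in neither pass, add the estimates for its earlier and later blocks. This proves Theorem 4.1. ∎

## 5 New estimate II: each row fills a ball

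Let $\Gamma_j$ be the matrix with rows $s_i$, $i\in K\setminus j$, so that $a_j=\Gamma_jf_j$. Let $V_j$ be the convex hull of the unit vectors in $\mathcal C(X,s_j)$. Every $z\in V_j$ lies in this cone and is nonzero, since $s_j\cdot z\ge1$.

**Theorem 5.1.** *Outside a negligible event, all but at most $\theta k/4$ indices $j\in K$ satisfy*

$$\mathbb B\big(a_j,(1-C\eta)\sqrt\Delta\big)\subseteq\Gamma_jV_j\subseteq\mathbb B\big(a_j,(1+C\eta)\sqrt\Delta\big), \tag{10}$$

*where $\mathbb B(a,R)$ is the closed Euclidean ball with center $a$ and radius $R$.*

### 5.1 A net with few distinct laws

Consider the vectors in $\mathbb R^{k-1}$ whose nonzero entries have absolute value $(1-\eta)^i$, with $i\ge0$ an integer and $(1-\eta)^i\ge\eta/(2\sqrt k)$. Rounding entries toward zero and normalizing shows that their directions form a $4\eta$-net of the sphere. Let $\mathcal N$ be a maximal $\eta$-separated subset of these directions. It is a $5\eta$-net with at most $(3/\eta)^k$ elements.

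For $p\in\mathcal N$, the vector $\zeta=\Gamma_j^\top p$ has independent centered subgaussian coordinates of variance one. Its law depends only on how often each absolute value occurs in $p$. There are $O(\eta^{-1}\log k)$ possible values. For large $n$, the whole net therefore produces at most $\exp((\log n)^{5/2})$ distinct laws.

### 5.2 The width of the cone

In this subsection, $P_T$ and regularity refer to the full exterior $X$. By (P3) and Markov's inequality, outside a negligible event, at most $e^{-cm}2^m$ sets with $|T|>d$ are irregular. Fix such an $X$.

Let $y$ be uniform, and let $\zeta$ be independent of $y$ with one of the laws above. Write $\Pi_y$ for projection onto $\mathcal C(X,y)$. Then

$$\mathbb P\big\{\big|\|\Pi_y\zeta\|^2-\Delta\big|>\eta\Delta\big\}\le Ce^{-c\Delta^2/m}. \tag{11}$$

To prove this, first replace $\zeta$ by $\sqrt{1-s^2}\,\zeta+s\xi$, where $\xi$ is an independent standard Gaussian vector. Lemma 3.1 couples $\Pi_y\zeta$ with $P_T\zeta$, where $T$ is uniform and independent of $\zeta$.

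By Hoeffding's inequality and the choice of $X$, the set $T$ is regular and $|T|-d$ is within $\eta\Delta/2$ of $\Delta$, except with probability $Ce^{-c\Delta^2/m}$. Given such a $T$, apply (P1) to $\|P_T\zeta\|^2$. The resulting bound is uniform in $s$. Letting $s\to0$ and using continuity of $\Pi_y$ gives (11).

Call $y$ *typical* if, for every one of these laws,

$$\mathbb P_\zeta\big\{\big|\|\Pi_y\zeta\|-\sqrt\Delta\big|>\eta\sqrt\Delta\big\}\le\tfrac14 .$$

By (11), Markov's inequality and a union over the laws, $y$ is atypical with probability at most $p_*$. The labels are independent given $X$. By (2), at most $\theta k/4$ of them are atypical, outside a negligible event.

### 5.3 A small aperture makes the projection round

Condition on $X,T_j,g_j$. Suppose that $s_j$ is typical, and that (5) and (7) hold for this $j$. Then $V_j$ is nonempty, and $\Gamma_j$ is still a sign matrix. Put

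$$H(\zeta)=\max_{z\in V_j}(z-f_j)\cdot\zeta.$$

Whenever $\Pi_{s_j}\zeta\ne0$, we have $H(\zeta)=\|\Pi_{s_j}\zeta\|-f_j\cdot\zeta$. For $\zeta=\Gamma_j^\top p$, the last term has variance at most two. Typicality therefore puts the median of $H(\Gamma_j^\top p)$ within $2\eta\sqrt\Delta$ of $\sqrt\Delta$, for every $p\in\mathcal N$.

As a function of $\Gamma_j$, the quantity $H(\Gamma_j^\top p)$ is convex. By (7), it is $(C/\ell)$-Lipschitz in the Frobenius norm. Thus (P2) gives

$$\big|H(\Gamma_j^\top p)-\sqrt\Delta\big|\le3\eta\sqrt\Delta\qquad(p\in\mathcal N),$$

except with probability $4(3/\eta)^ke^{-ck\ell^2}$. This is negligible, also after a union over $j$.

The map $p\mapsto H(\Gamma_j^\top p)$ is the support function of the convex set $\Gamma_jV_j-a_j$. Let $R$ be the largest norm in that set. The net property gives

$$R\le(1+3\eta)\sqrt\Delta+5\eta R.$$

It also shows that the support function is at least $(1-3\eta)\sqrt\Delta-5\eta R$ in every unit direction. These two bounds give (10). ∎

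## 6 Closing the argument for all sets at once

### 6.1 Very small supports

All constants in this subsection are absolute. Let $U$ be a nonempty set of at most $D/4$ neurons. Its exterior $X$ has $d\ge m/2+D/4$ rows. Call $T\subseteq[m]$ *free* if the columns of $X_{T\cup\{\mu\}}$ are linearly independent for every $\mu$.

By (P3), a fixed $T$ with $|T|<d$ fails to be free with probability at most $me^{-cn}$. A uniform $T$ has $|T|\ge d$ with probability at most $e^{-D^2/(16n)}$. Markov's inequality now shows that, except with probability $e^{-cn}$ in $X$, free sets make up a proportion at least $1-2e^{-D^2/(16n)}$. The exception survives a union over the $e^{o(n)}$ choices of $U$.

By the theorems of Whitney and Zaslavsky [St], the number of vectors $\operatorname{sign}(X^\top w)\in\{-1,1\}^m$ equals the number of column sets containing no broken circuit. A broken circuit is a minimal dependent set with its largest index removed, so a free set contains none. Moreover, $\mathcal C(X,y)=\{0\}$ for each of these sign vectors $y$. For such an $X$, it follows that

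$$\mathbb P_y\{\mathcal C(X,y)\ne\{0\}\}\le2e^{-D^2/(16n)}.$$

A certificate with support $U$ needs a nonzero cone for each of $|U|$ independent labels. Hence the probability that some certificate has support of size at most $D/4$ is at most

$$e^{-cn}+\sum_{u\ge1}\big(2ne^{-D^2/(16n)}\big)^u\le e^{-D^2/(20n)}. \tag{12}$$

### 6.2 The symmetric and antisymmetric parts

Let $k$ be either $\lfloor(1-\delta)k_*\rfloor$ or $\lceil(1+\delta)k_*\rceil$. Both lie in $[D,4D]$. By a union bound, with probability at least $1-e^{-D}$, the conclusions of Theorems 4.1 and 5.1 hold for every set of either size.

Fix such a set $K$. Let $G\subseteq K$ consist of the indices satisfying both conclusions, so that $|K\setminus G|\le\theta k$. For distinct $i,j\in G$, put

$$J_{ji}=\tfrac12(f_j\cdot s_i+f_i\cdot s_j),\qquad\Theta_{ji}=\tfrac12(f_j\cdot s_i-f_i\cdot s_j).$$

Set all other entries on $K\times K$ to zero. Then $J$ is symmetric and $\Theta$ is antisymmetric. Write $J_j$ and $\Theta_j$ for their rows without the diagonal entry.

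For $j\in G$, the vector $a_j-\Theta_j$ equals $J_j$ on $G$ and equals $a_j$ elsewhere. Put $\beta=(1+2/\pi)/2$. Theorem 4.1, including its bound on small sets of coordinates, gives

$$\|J_j\|^2=\beta k+O(\eta k),\qquad J_j\cdot a_j=\beta k+O(\eta k),\qquad\|a_j-\Theta_j\|^2=\beta k+O(\eta k). \tag{13}$$

By (4),

$$\Delta-\beta k=\tfrac12(1-2/\pi)(k-k_*)-1. \tag{14}$$

The right side has size at least a constant times $\delta k$. Choose $\eta$ to be a sufficiently small absolute multiple of $\delta$. The sign of (14) then dominates every error in (10) and (13).

### 6.3 Below the threshold there is no certificate

Take $k=\lfloor(1-\delta)k_*\rfloor$. Suppose that a certificate has support $U$ with $D/4<|U|\le k$. Enlarge $U$ to a set $K$ of size $k$. Since $\theta k<D/4$, the support meets $G$.

Symmetry of $J$ and (3) give

$$\sum_{j\in K}J_j\cdot\Gamma_jz_j=\sum_{i<j}J_{ij}(z_j\cdot s_i+z_i\cdot s_j)=0.$$

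The terms on the left vanish unless $j\in U\cap G$. For such $j$, the vector $z_j/\|z_j\|$ lies in $V_j$. The outer inclusion in (10), together with (13) and (14), gives

$$\frac{J_j\cdot\Gamma_jz_j}{\|z_j\|}\ge J_j\cdot a_j-(1+C\eta)\sqrt\Delta\,\|J_j\|>0.$$

This is a contradiction. Smaller supports are excluded by (12), so part (a) follows.

### 6.4 Above the threshold every set carries a certificate

Take $k=\lceil(1+\delta)k_*\rceil$ and any $K$ of this size. By (13) and (14), every $j\in G$ satisfies

$$\|a_j-\Theta_j\|<(1-C\eta)\sqrt\Delta.$$

The inner inclusion in (10) supplies a nonzero $z_j\in\mathcal C(X,s_j)$ with $\Gamma_jz_j=\Theta_j$. Put $z_j=0$ for $j\notin G$.

For distinct $i,j\in K$ we now have

$$z_j\cdot s_i+z_i\cdot s_j=\Theta_{ji}+\Theta_{ij}=0.$$

The equations in (3) involving an index outside $K$ hold because $Xz_j=0$. Thus $K$ is unserved, and so is every set containing it. This proves part (b).

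The total exceptional probability is at most $e^{-D}+e^{-D^2/(20n)}$, which completes the proof of Theorem 1.1. ∎

## 7 The next steps

### 7.1 Loads farther from two

The natural continuation is to determine $\alpha_\pm(\rho)$ for all $\rho\le1$. At a macroscopic distance from two, the small aperture used in Section 5.3 is no longer available.

The first-order formula nevertheless fits the finite certificates in [S]. At load $1.7$ it gives $k_*\approx.83n$. That note reports small instances in which the first $3n/4$ neurons are served and the first $7n/8$ are not. At $\rho=1$ the formula gives the load $1+2/\pi\approx1.637$. This lies between the loads $1.598$ and $1.695$ at which [S] certifies storage and nonstorage. Both comparisons are extrapolations and prove nothing at those loads.

### 7.2 The first conflicts

When $D$ is within a logarithmic factor of $\sqrt n$, fluctuations between individual neurons begin to matter. We do not determine how the smallest unserved set grows from one neuron to about $k_*$ neurons across this window.

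## 8 Dependencies and limits

Beyond textbook facts, the proof uses (P1)–(P4) and the broken-circuit count in Section 6.1. It involves no numerical computation.

The constants $C_0$, $\rho_0$ and $n_0$ are not evaluated. Corollary 1.2 therefore gives an independent proof that symmetric capacity is below two, but no explicit decimal to set against $1.999999$. The new content is the sharp constant $\pi/(\pi-2)$, valid for all sets of neurons simultaneously in the range of Theorem 1.1.
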